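\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,total={6in,9.1in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\title[The total cost determines a mean field game]{The Total Cost Determines a Time-Dependent Mean Field Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The agents in a mean field game act according to a Hamiltonian and a terminal cost that an observer usually does not know. We prove that on $\R^n$, $n\ge2$, the total cost determines both. The Hamiltonian $H(x,t,p,m)$ may be non-separable and time-dependent, and it need only be smooth. The inputs are probability densities near a single one, and the total cost is observed only outside a ball. We assume that the equilibria are stable and that the game has a fixed nondegenerate form near vacuum at spatial infinity. The game is then determined on the set of states visited by the equilibria, up to an explicit gauge transformation, and this conclusion is optimal. On the torus, in the analytic setting of Liu, Mou and Zhang, we show that a time-dependent running cost and the terminal cost are simultaneously determined when $n\ge2$.
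\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFGs), which go back to Huang--Malham\'e--Caines \cite{HMC} and Lasry--Lions \cite{LL}, describe Nash equilibria among a continuum of identical agents. Given the population density $m$, an agent controls the process $dX_t=\alpha_t\,dt+\sqrt2\,dB_t$ and minimizes
\[
\mathbb E\Big[\int_0^TL\big(X_t,t,\alpha_t,m(X_t,t)\big)\,dt+G\big(X_T,m(X_T,T)\big)\Big].
\]
Let $H=\sup_\alpha(-\alpha\cdot p-L)$ and $Q=\R^n\times(0,T)$. At an equilibrium, the value function $u$ and the density $m$ solve
\begin{equation}\label{mfg}
\begin{cases}
-\p_tu-\Delta u+H(x,t,\nabla u,m)=0&\text{in }Q,\\
\p_tm-\Delta m-\dv\big(mH_p(x,t,\nabla u,m)\big)=0&\text{in }Q,\\
u(x,T)=G(x,m(x,T)),\quad m(x,0)=m_0(x)&\text{in }\R^n.
\end{cases}
\end{equation}
The game is called separable if $H=H_0(x,t,p)-F(x,t,m)$, and $F$ is then the running cost. Models with congestion are not separable.

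Liu--Mou--Zhang \cite{LMZ} proposed to identify a game from its total cost, that is, from the measurement map
\begin{equation}\label{meas}
\cM(m_0)=u(\cdot,0).
\end{equation}
Nothing is observed at positive times, and the observer cannot influence the terminal cost. We study the unique identifiability question for the whole model:
\[
\cM\longrightarrow(H,G).
\]

In \cite{LMZ} the state space is the torus, the game is separable, and $H_0$ is known. For quadratic $H_0$, the map $\cM$ is shown to determine $G$ if $F$ is known, and to determine both costs if $F$ does not depend on time. The proofs use linearizations of all orders at $m=0$. They require costs that are holomorphic in $m$ and vanish at $m=0$, and inputs of arbitrarily small mass. Ren--Soedjak--Wang \cite{RSW} extended this approach to several populations. With inputs of unit mass, Ren--Soedjak--Wang--Zhai \cite{RSWZ} recovered a running cost $F(m)$, and Liu--Qian--Zhang \cite{LQZ} recovered an analytic cost $F(x,m)$ near a common stationary density.

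Quadratic Hamiltonians have been recovered from richer data. Liu--Zhang \cite{LZ} vary the terminal cost and add lateral observations, while in \cite{LQZ} the final density is also observed. Liu--Lo \cite{LiuLo}, following \cite{LLZ}, use lateral Cauchy data near a stationary state and assume a known conformal class. We refer to \cite{book} for a broader account. All these results rest on an expansion about a trivial or stationary equilibrium. To our knowledge, no earlier result recovers a general non-separable Hamiltonian, or a time-dependent running cost, from \eqref{meas}.

Our main result, Theorem~\ref{main}, does both on $\R^n$, $n\ge2$. It uses only probability densities. It needs no analyticity or smallness, no zero condition in the region to be probed, and no known or stationary equilibrium. The equilibria are recovered together with $H$ and $G$. In exchange, we assume that the game is spatially homogeneous outside a ball and that its form there is fixed for small $(p,m)$.

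The proof uses only the first linearization and has two main steps. First, the terminal condition allows us to join the forward equation and the time-reversed backward equation into a single parabolic inequality on $(0,2T)$. Two games with the same total cost produce a solution that vanishes at both ends of this interval. This forces their equilibria to agree near infinity at all times, and by duality it also gives a Runge approximation theorem. Second, we determine the coupled linearized system from exponential solutions. Their complex time frequency is a free parameter, and Liouville's theorem in this parameter separates the forward mode from the backward mode.

The first step is related to the exterior backward uniqueness theorem of Escauriaza--Seregin--\v Sver\'ak \cite{ESS}. It is also related to the initial-to-final problem for a scalar heat equation, solved for rapidly decaying potentials by Alberola--Aroua--Caro \cite{AAC}. Exponential solutions come from Sylvester--Uhlmann \cite{SU} and, in the parabolic case, from Isakov \cite{Is}; see Caro--Kian \cite{CK} for convection terms. The idea of combining matrix $\bar\p$-equations with a Liouville argument is due to Eskin \cite{Es}. For a known game, uniqueness theorems based on Carleman estimates can be found in \cite{ILY,KLL}.

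Section 2 states the main results. Section 3 treats the forward problem, and Section 4 shows that the conclusions are optimal. The main proofs are in Section 5. Section 6 returns to the torus.

\section{Preliminaries and Statement of Main Results}

\subsection{Notations and basic setting}
Throughout, $n\ge2$, the numbers $T,R>0$ are fixed, and $B_r=\{|x|<r\}$. The symbol $\nabla$ refers to $x$, and $P_\pm=\pm\p_t-\Delta$. We write $W^{2,1}$ for the space of functions $\phi$ with $\phi,\nabla\phi,\nabla^2\phi,\p_t\phi\in L^2$. Unmarked norms are $L^2$ norms, and the same notation is used for scalar and vector-valued spaces. Set
\[
\Sigma_0=L^2(\R^n),\qquad X_0=L^2(0,T;H^1)\cap H^1(0,T;H^{-1}),\qquad Y_0=L^2(0,T;H^{-1}).
\]
The spaces $\Sigma_j,X_j,Y_j$ consist of those $\phi$ for which $x^\alpha\p_x^\beta\phi$ lies in $\Sigma_0,X_0,Y_0$, respectively, whenever $|\alpha|+|\beta|\le j$. We fix an integer $k>n/2+8$. If $\phi\in X_k$, then $x^\alpha\p_x^\beta\phi$ is bounded and continuous for $|\alpha|+|\beta|\le8$.

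\subsection{Mean field game}

\begin{defi}\label{adm}
A pair of real functions $H\in C^\infty(\overline Q\times\R^n\times\R)$, $G\in C^\infty(\R^n\times\R)$ is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(i)] For $|x|\ge R$ we have $H=\overline H(t,p,m)$ and $G=\overline G(m)$, where $\overline H$, $\overline H_p$ and $\overline G$ vanish at $(p,m)=(0,0)$.
\item[(ii)] Either $\overline G_m(0)\ne0$, or else $\overline G=0$ near $0$ and $\overline H_m(T,0,0)\ne0$.
\end{enumerate}
Two admissible pairs have \emph{the same far field} if there is $\varepsilon>0$ such that $\overline H_1=\overline H_2$ and $\overline G_1=\overline G_2$ for $|p|+|m|<\varepsilon$.
\end{defi}

For example, one may take $H=\frac12|p|^2-m$ and $G=0$ outside $B_R$. Inside $B_R$ only smoothness is required.

An \emph{equilibrium} is a solution $(u,m)\in X_k$ of \eqref{mfg}. It is smooth in $Q$, by interior parabolic regularity applied alternately to the two equations. The linearized operator acts on $z=(v,\rho)$ by
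\begin{equation}\label{lin}
\cL z=\begin{pmatrix}P_-v+b\cdot\nabla v+f\rho\\ P_+\rho-\dv(\tilde b\rho+A\nabla v)\end{pmatrix},
\end{equation}
where $b=H_p$, $f=H_m$, $\tilde b=H_p+mH_{pm}$ and $A=mH_{pp}$ are evaluated along $(u,m)$. Put $g=G_m(x,m(x,T))$. In the spirit of \cite{BC}, we call the equilibrium \emph{stable} if
\begin{equation}\label{linprob}
\cL z=h,\qquad \rho(0)=\rho_0,\qquad v(T)-g\rho(T)=v_T
\end{equation}
has exactly one solution $z\in X_0$ for all $h\in Y_0$ and $\rho_0,v_T\in\Sigma_0$. We show in Section 3 that the usual monotonicity conditions imply stability.

\subsection{Inverse problems}
Let
\[
\mathcal T=\Big\{\mu\in C_c^\infty(\{|x|>R\};\R):\int\mu\,dx=0\Big\}.
\]
The set of inputs is a nonempty convex set $\cO\subset\Sigma_k$ of strictly positive probability densities. We require only that $m_0+s\mu\in\cO$ whenever $m_0\in\cO$, $\mu\in\mathcal T$ and $|s|$ is small enough. Thus $\cO$ may have arbitrarily small diameter, and its elements may all agree in $B_R$.

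A \emph{branch} over $\cO$ assigns to each $m_0\in\cO$ a stable equilibrium with initial density $m_0$, and is locally the restriction of a $C^1$ map from $\Sigma_k$ to $X_k$. It defines the map $\cM$ in \eqref{meas}, and the sets of visited states
\begin{align*}
\cV&=\{(x,t,\nabla u(x,t),m(x,t)):(x,t)\in Q,\ m_0\in\cO\},\\
\cV^T&=\{(x,m(x,T)):x\in\R^n,\ m_0\in\cO\}.
\end{align*}

\begin{thm}\label{main}
Let $(H_j,G_j)$, $j=1,2$, be admissible pairs with the same far field, and let $(u_j,m_j)$ be branches over $\cO$. Suppose that
\begin{equation}\label{data}
\cM_1(m_0)=\cM_2(m_0)\quad\text{in }\{|x|>R\},\qquad\text{for all }m_0\in\cO.
\end{equation}
Then there is a function $\psi\in X_k\cap C^\infty(Q)$, independent of $m_0$ and vanishing for large $|x|$, such that
\[
m_2=m_1,\qquad u_2=u_1+\psi\qquad\text{for all }m_0\in\cO,
\]
and
\begin{equation}\label{gauge}
\begin{aligned}
H_2(x,t,p+\nabla\psi,m)&=H_1(x,t,p,m)+\p_t\psi+\Delta\psi&&\text{on }\cV_1,\\
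G_2(x,m)&=G_1(x,m)+\psi(x,T)&&\text{on }\cV_1^T.
\end{aligned}
\end{equation}
Moreover, $\cV_1$ is open in $Q\times\R^{n+1}$, and the fibre of $\cV_1^T$ over $x$ is a nondegenerate interval for a dense set of $x$.
\end{thm}

If the total costs agree on all of $\R^n$, then also $\psi(\cdot,0)=0$.

\begin{cor}\label{cor}
Assume the hypotheses of Theorem~\ref{main}.
\begin{enumerate}
\item[(a)] Suppose that $H_j=H_0(x,t,p)-F_j(x,t,m)$, with $H_0$ strictly convex in $p$. Then $\psi=0$. Hence $F_1=F_2$ and $G_1=G_2$ at all visited states.
\item[(b)] Suppose that $H_j$ is real analytic in $(p,m)$ and $G_j$ is real analytic in $m$. Then \eqref{gauge} holds for all $(x,t,p,m)$.
\end{enumerate}
\end{cor}

\begin{rmk}
The proof uses spatial infinity in an essential way, and we do not prove an analogue of Theorem~\ref{main} on the torus. Our result there concerns the classes of \cite{LMZ}, and its statement is given in Section 6.
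\end{rmk}

\section{Well-posedness of the forward problems}

This section shows that branches exist under familiar hypotheses. It is not used in the proof of Theorem~\ref{main}.

\begin{prop}
Let $(H,G)$ be admissible.
\begin{enumerate}
\item[(a)] An equilibrium is stable if $g\ge0$ and, for some $c>0$,
\begin{equation}\label{mono}
-fr^2+r(\tilde b-b)\cdot\xi+A\xi\cdot\xi\ge c|A\xi|^2\quad\text{in }Q,\qquad(r,\xi)\in\R\times\R^n.
\end{equation}
This holds if $m\ge0$ and $H=H_0-F$, with $H_0$ convex in $p$, $F_m\ge0$ and $G_m\ge0$.
\item[(b)] A stable equilibrium starting from a positive probability density $m_0$ belongs to a branch over all positive probability densities in some $\Sigma_k$-ball about $m_0$.
\item[(c)] Suppose that $H=H_0-F$, that $H_0$ is convex in $p$ with $\p_pH_0$ bounded, that $F_m\ge0$, and that $G=G(x)$. Then there is a branch over all positive probability densities in $\Sigma_k$.
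\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $z$ solve \eqref{linprob}, and let $N$ be the norm of the data. Integrating $\frac d{dt}\int v\rho\,dx$ gives
\[
\int g\rho(T)^2\,dx+\int_Q\big(-f\rho^2+\rho(\tilde b-b)\cdot\nabla v+A\nabla v\cdot\nabla v\big)\le CN\|z\|_{X_0}.
\]
Hence $\|A\nabla v\|^2\le CN\|z\|_{X_0}$. The scalar energy estimates give
\[
\|\rho\|_{X_0}\le C(N+\|A\nabla v\|),\qquad\|v\|_{X_0}\le C(N+\|\rho\|_{X_0}),
\]
so $\|z\|_{X_0}\le CN$. This bound is uniform when $(f,\tilde b-b,A)$ is multiplied by $s\in[0,1]$. For $s=0$ one solves first for $\rho$ and then for $v$. The method of continuity now applies. In the separable case, \eqref{mono} follows from $|A\xi|^2\le|A|\,A\xi\cdot\xi$.

(b) Recall that $\Sigma_k=\{\phi\in H^k:|x|^k\phi\in L^2\}$. For $(u,m)\in X_k$, the functions $\nabla u$ and $m$ lie in the algebra $L^2(0,T;\Sigma_k)\cap L^\infty(Q)$. By Definition~\ref{adm}(i) and the Moser estimates, the four equations in \eqref{mfg} define a $C^1$ map $X_k\to Y_k\times\Sigma_k\times\Sigma_k$, whose derivative is \eqref{linprob}.

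Suppose that the data in \eqref{linprob} have this regularity and that $z\in X_j$ for some $j<k$. If $|\alpha|+|\beta|=j+1$, Sobolev multiplication gives $[\cL,x^\alpha\p^\beta]z\in Y_0$ and $[g,x^\alpha\p^\beta]\rho(T)\in\Sigma_0$. Stability, applied with difference quotients and truncated weights, then yields $z\in X_{j+1}$. So the derivative is an isomorphism, and the implicit function theorem applies. The nearby equilibria are stable because their coefficients are close in $L^\infty$.

(c) Consider the initial data $sm_0$, $0\le s\le1$. For $s=0$ we take $m=0$ and solve a scalar parabolic equation with Lipschitz nonlinearity. Every solution has $m\ge0$, so the set of $s$ admitting a solution is open, by (a) and the proof of (b).

The drift is bounded, so Duhamel's formula bounds first $m$ and then $\nabla u$ in $L^\infty$, uniformly in $s$. Energy estimates with the weight $(1+|x|^2)^{k/2}$ bound $m$ and $u$ in the weighted energy norm. The Moser estimates then bound $u$ in $L^\infty H^j\cap L^2H^{j+1}$ in terms of $m\in L^2H^{j-1}$, and bound $m$ in the same space in terms of $u$, for $j=1,\dots,k$. This gives a uniform bound in $X_k$, so the set of $s$ is closed. Solutions are unique by the Lasry--Lions argument \cite{LL}, and therefore the local branches agree.
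\end{proof}

\section{Non-uniqueness and discussion of the admissibility conditions}

Neither the function $\psi$ nor the restriction to visited states can be removed from Theorem~\ref{main}.

\begin{prop}
Let $(H_1,G_1)$ be admissible, with a branch $(u_1,m_1)$. Let $\psi\in C^\infty(\overline Q)$ vanish for $|x|\ge R$ and for $t=0$. If a smooth pair $(H_2,G_2)$ satisfies \eqref{gauge}, then $(u_1+\psi,m_1)$ solves the second game for every $m_0\in\cO$ and has the same total cost.
\end{prop}

\begin{proof}
The set $\cV_1$ is open, by Theorem~\ref{main} applied to two copies of the first game. We may therefore differentiate \eqref{gauge} in $p$, so the two drifts agree. The other equations follow by substitution.
\end{proof}

The transformation \eqref{gauge} subtracts $\p_t\psi+\Delta\psi+\alpha\cdot\nabla\psi$ from $L$ and adds $\psi(\cdot,T)$ to $G$. By It\^o's formula it changes the cost of every strategy by $\psi(x,0)$. It is the continuous form of the reward shaping of Ng--Harada--Russell \cite{NHR}.

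\begin{prop}
Theorem~\ref{main} is false without condition {\rm(ii)} of Definition~\ref{adm}.
\end{prop}

\begin{proof}
We adapt \cite[Proposition 4.2]{LMZ}. Take $0\ne\phi\in C_c^\infty(B_R\times(0,T))$, $G_j=0$ and $H_j=\frac12|p|^2-F_j(x,t)$, where $F_1=0$ and $F_2=P_-\phi+\frac12|\nabla\phi|^2$. For every $m_0$ we have $u_1=0$ and $u_2=\phi$, so both total costs vanish. If $m_1=m_2$, then $\dv(m_1\nabla\phi)=0$. Since $m_1>0$, this forces $\phi=0$, a contradiction.
\end{proof}

In this example the agents do not interact. Corollary~\ref{cor}(a) shows that once they interact near infinity, no zero conditions on $F$ and $G$ are needed in $B_R$.

\section{Proofs of Theorem~\ref{main} and Corollary~\ref{cor}}

Let $\mathfrak L$ be the class of operators
\begin{equation}\label{class}
\cL z=\begin{pmatrix}P_-v+b\cdot\nabla v+q_1v+f\rho\\
P_+\rho+c\cdot\nabla\rho+q_2\rho-A:\nabla^2v+d\cdot\nabla v+q_3v\end{pmatrix}
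\end{equation}
with real coefficients in $C^\infty(Q)$ and $A$ symmetric. It contains \eqref{lin}. We use the bilinear pairing
\[
\langle z,z'\rangle=\int_Q(v\rho'+\rho v').
\]
The transpose $\cL'$ with respect to this pairing also lies in $\mathfrak L$. For \eqref{lin}, it is obtained by exchanging $b$ and $\tilde b$.

Scalar interior estimates, applied first to $v$ and then to $\rho$, give
\begin{equation}\label{interior}
\|z\|_{W^{2,1}(\Omega)}\le C\big(\|z\|_{L^2(\Omega')}+\|\cL z\|_{L^2(\Omega')}\big),\qquad\Omega\Subset\Omega'\Subset Q.
\end{equation}
Higher-order estimates follow by differentiation. In particular, $z$ is smooth where $\cL z$ is.

\subsection{Carleman estimates}
Let $\varphi=\varphi(x_1,t)$ be smooth and real, and denote its derivatives by subscripts. Then
\[
e^\varphi P_\pm e^{-\varphi}=S+(\pm\p_t+2\varphi_1\p_1+\varphi_{11}),\qquad S=-\Delta-\varphi_1^2\mp\varphi_t.
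\]
Let $w\in W^{2,1}(\R^n\times I)$ vanish at both ends of the interval $I$, and let the derivatives of $\varphi$ be bounded on its support. Expanding the square and integrating the cross term by parts gives the standard inequality
\begin{equation}\label{comm}
\begin{split}
\|e^\varphi P_\pm e^{-\varphi}w\|^2\ge{}&\|Sw\|^2+\int4\varphi_{11}|\p_1w|^2\\
&+\int\big(4\varphi_{11}\varphi_1^2\pm4\varphi_1\varphi_{1t}+\varphi_{tt}-\varphi_{1111}\big)|w|^2.
\end{split}
\end{equation}
We use convexified linear weights, as in \cite{KSU}, and weights that are singular in time, as in \cite{FI}.

\begin{lem}\label{carleman}
Let $\cL\in\mathfrak L$, and let $z=(v,\rho)\in W^{2,1}(Q)$ be supported in a set on which $x_1$ is bounded, $t$ stays away from $0$ and $T$, and the coefficients of $\cL$ are bounded. Let $\varphi$ be quadratic in $x_1$, and let $\sigma=\sigma(t)$ be smooth. Assume that on this set
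\begin{equation}\label{weight}
\begin{gathered}
K\le\sigma\le\varphi_1\le C_0\sigma,\qquad\varphi_{11}\ge K,\qquad\varphi_{11}+|\varphi_t|+|\sigma'|\le C_0\sigma^2,\\
4|\varphi_1\varphi_{1t}|+|\varphi_{tt}|\le3\varphi_{11}\varphi_1^2.
\end{gathered}
\end{equation}
If $K\ge1$ is large, depending only on $n$, $C_0$ and the bound for the coefficients, then
\[
\sum_{j\le2}\|\sigma^{1-j}e^\varphi\nabla^j(\sigma v,\rho)\|\le\|e^\varphi(\sigma h_1,h_2)\|,\qquad(h_1,h_2)=\cL z.
\]
\end{lem}

\begin{proof}
For a scalar function $\phi$ with the same support, put $w=e^\varphi\phi$ and $N(\phi)=\sum_{j\le2}\|\sigma^{1-j}e^\varphi\nabla^j\phi\|$. By \eqref{comm},
\[
\|Sw\|^2+K\|\sigma w\|^2\le\|e^\varphi P_\pm\phi\|^2.
\]
Also $\|\sigma^{-1}\Delta w\|\le K^{-1}\|Sw\|+C\|\sigma w\|$. Interpolating at each time, we obtain $N(\phi)\le CK^{-1/2}\|e^\varphi P_\pm\phi\|$.

Apply this to $\sigma v$ and to $\rho$. By \eqref{class} and the bound on $\sigma'$,
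\[
\|e^\varphi P_-(\sigma v)\|+\|e^\varphi P_+\rho\|\le2\|e^\varphi(\sigma h_1,h_2)\|+C\big(N(\sigma v)+N(\rho)\big).
\]
Here $N(\rho)$ controls the coupling term $\sigma f\rho$, and $N(\sigma v)$ controls $A:\nabla^2v$. The last term is absorbed when $K$ is large.
\end{proof}

Let $\tau\ge1$, $\eta\in\mathbb C^n$ and $\lambda\in\mathbb C$ satisfy $|\operatorname{Re}\eta|=1$, $|\eta|\le2$ and $|\lambda|\le\tau^2$. Define
\[
\Phi=\tau\eta\cdot x+\lambda t,\qquad D=\diag(1,\tau),\qquad\cL^\tau=\tau^{-1}D^{-1}e^{-\Phi}\cL e^\Phi D,
\]
and $\|Z\|_{\tau,\Omega}=\sum_{j\le2}\tau^{-j}\|\nabla^jZ\|_{L^2(\Omega)}$.

\begin{lem}\label{local}
Let $\cL\in\mathfrak L$. The following hold for large $\tau$, with $C$ independent of $\tau,\eta,\lambda$.
\begin{enumerate}
\item[(a)] Let $I\Subset I'\Subset(0,T)$ be intervals. If $Z\in W^{2,1}(\R^n\times I')$ vanishes for $x$ outside a fixed ball, then
\[
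\|Z\|_{\tau,\R^n\times I}\le C\|\cL^\tau Z\|_{L^2(\R^n\times I')}.
\]
\item[(b)] Let $\Omega\Subset\Omega'\Subset Q$ and $h\in L^2(\Omega')$. Then $\cL^\tau U=h$ has a solution in $\Omega'$ with $\|U\|_{\tau,\Omega}\le C\|h\|$.
\end{enumerate}
The constants depend on $\cL$ only through local bounds for finitely many derivatives of its coefficients.
\end{lem}

\begin{proof}
(a) Choose coordinates in which $-\operatorname{Re}\Phi=\tau x_1+\ell t+\text{const}$ and $1\le x_1\le r$ on the ball. Write $I'=(t_1,t_2)$ and set
\[
\nu=\big((t-t_1)(t_2-t)\big)^{-2},\quad\sigma=\tau+\nu,\quad
\varphi=\tau x_1+\ell t+\tfrac12(K+\nu)(x_1^2-r^2-2).
\]
Then $\varphi_{11}=K+\nu$, and $\sigma\le\varphi_1\le(1+r)\sigma$ for $\tau\ge K$. Since $|\nu'|\le C\nu^{3/2}$ and $|\nu''|\le C\nu^2$,
\[
|\varphi_t|+|\sigma'|\le\tau^2+C\sigma^{3/2},\qquad4|\varphi_1\varphi_{1t}|+|\varphi_{tt}|\le C\nu\sigma^{3/2}.
\]
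So \eqref{weight} holds with $C_0=r+3$ for each fixed $K$ and all large $\tau$.

Apply Lemma~\ref{carleman} to $z=e^\Phi DZ$ multiplied by a cutoff in time. The cutoff can be removed because $e^\varphi\le e^{\tau x_1+\ell t-\nu}$. The same bound gives $\sigma e^\varphi\le C\tau e^{\tau x_1+\ell t}$ on $I'$, while $\nu$ is bounded on $I$. The claim follows from the identities $(\tau v,\rho)=\tau e^\Phi Z$ and $(\tau h_1,h_2)=\tau^2e^\Phi\cL^\tau Z$.

(b) The transpose of $\cL^\tau$ is $(\cL')^\tau$ formed with $-\Phi$. Part (a) and the Hahn--Banach theorem give a solution with $\|U\|_{L^2(\Omega')}\le C\|h\|$. In the variables $(\tau x,\tau^2t)$, the operator $\tau^{-1}\cL^\tau$ has the form \eqref{class}, with possibly complex coefficients that are uniformly bounded together with their derivatives. Apply \eqref{interior} on unit cubes in these variables and sum.
\end{proof}

\subsection{Unique continuation from infinity}

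\begin{lem}\label{half}
Let $|\theta|=1$, and let $\cL\in\mathfrak L$ have bounded coefficients in $\Omega=\{\theta\cdot x>r\}\times I$. Suppose that $z\in W^{2,1}(\Omega)$, $\cL z=0$, and
\begin{equation}\label{cubic}
e^{\kappa|x|^3}(|z|+|\nabla z|)\in L^2\qquad\text{for some }\kappa>0.
\end{equation}
Then $z=0$ in $\Omega$.
\end{lem}

\begin{proof}
We may assume that the half-space is $\{x_1>0\}$. Fix $\delta>0$ and intervals $I_0\Subset I_1\Subset I$. Choose a smooth $\beta\ge0$ with $|\beta'|,|\beta''|\le1$ that vanishes on $I_0$ and equals a constant $\beta_0>0$ outside $I_1$. The functions
\[
\varphi=\tau x_1+\tfrac K2x_1^2-\tau^2\beta(t),\qquad\sigma=\tau
\]
satisfy \eqref{weight} with $C_0=2$ for $0\le x_1\le\tau/K$ and $\tau\ge K$. Fix $K$ large.

Apply Lemma~\ref{carleman} to $\chi(x_1)\vartheta(t)z$. Here $\chi$ is supported in $(0,\tau/K)$ and equals $1$ on $(\delta,\tau/K-1)$, and $\vartheta\in C_c^\infty(I)$ equals $1$ on $I_1$. By \eqref{cubic}, the commutators near $x_1=0$, near $x_1=\tau/K$, and on the support of $\vartheta'$ contribute at most
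\[
C\tau e^{\tau\delta},\qquad C\tau e^{C\tau^2-\kappa(\tau/K-1)^3},\qquad C\tau e^{C\tau^{3/2}-\beta_0\tau^2},
\]
respectively. The left side of the estimate is at least $e^{2\tau\delta}$ times the norm of $z$ on $\{2\delta<x_1<\tau/K-1\}\times I_0$. Letting $\tau\to\infty$ gives $z=0$ for $x_1>2\delta$, $t\in I_0$. Both $\delta$ and $I_0$ were arbitrary.
\end{proof}

Put $\bar f(t)=\overline H_m(t,0,0)$ and $\bar g=\overline G_m(0)$. At any equilibrium of an admissible game, the coefficients in \eqref{lin} have the following properties.
\begin{enumerate}
\item[(D1)] The functions $b,\tilde b,A,f-\bar f,g-\bar g$ and their $x$-derivatives up to order two are $O((1+|x|)^{-4})$, uniformly in $t$. The functions $f$ and $\p_tf$ are bounded.
\item[(D2)] Either $\bar g\ne0$, or else $g=0$ for large $|x|$ and $\bar f(T)\ne0$.
\end{enumerate}

\begin{prop}\label{exterior}
Let $\cL$ have the form \eqref{lin} and satisfy {\rm(D1)} and {\rm(D2)} in $\Omega=\{|x|>R_1\}\times(0,T)$. Suppose that $z=(v,\rho)\in W^{2,1}(\Omega)$ satisfies, for $|x|>R_1$,
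\[
\cL z=0,\qquad v(0)=\rho(0)=0,\qquad v(T)=g\rho(T).
\]
Then $z=0$ in $\Omega$.
\end{prop}

No condition is imposed on $|x|=R_1$.

\begin{proof}
It suffices to prove \eqref{cubic}, since Lemma~\ref{half} then applies to every half-space $\{\theta\cdot x>R_1\}$.

\emph{Step 1. Joining the two equations.} For large $|x|$ we construct a function $Z\in W^{2,1}$ on the time interval $(0,2T)$. It will vanish at $t=0$ and $t=2T$ and, with $\check Z(t)=Z(2T-t)$, will satisfy
\begin{equation}\label{fold}
|P_+Z|\le C_1(|Z|+|\check Z|)+C_1|x|^{-4}\sum_{j=1}^2\big(|\nabla^jZ|+|\nabla^j\check Z|\big).
\end{equation}

If $\bar g\ne0$, set
\[
Z(t)=g\rho(t)\quad(t\le T),\qquad Z(t)=v(2T-t)\quad(t\ge T).
\]
The two pieces match at $T$ by the terminal condition. Since $|g|$ is bounded below for large $|x|$, \eqref{fold} follows from (D1).

In the other case, $v(T)=0$ for large $|x|$ and $P_-v=-b\cdot\nabla v-f\rho$. Cutting off and differentiating twice in $x$, we get $\nabla^2v\in W^{2,1}$ in a smaller exterior region. Put $y=\Delta v-\frac12f\rho$. Since $P_-=-P_+-2\Delta$,
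\[
P_-y=\tfrac12P_+(f\rho)-\Delta(b\cdot\nabla v).
\]
The only third-order term on the right is $b\cdot\nabla\Delta v=b\cdot\nabla(y+\frac12f\rho)$. Moreover $y(0)=0$ and $y(T)=-\frac12f(\cdot,T)\rho(T)$. Therefore
\[
Z(t)=\big(-\tfrac12f(\cdot,T)\rho(t),\,0\big)\quad(t\le T),\qquad Z(t)=(y,v)(2T-t)\quad(t\ge T)
\]
has the required properties, by (D1) and the lower bound on $|f(\cdot,T)|$.

\emph{Step 2. Decay.} We truncate a linear weight, as in \cite{KPV}. Let $\zeta$ be smooth, with $0\le\zeta'\le1$, $\zeta(s)=s$ for $s\le1$, and $\zeta$ constant for $s\ge2$. For $\Lambda\ge1$, $\tau^2\ge\Lambda(1+T)$ and large $r$, take
\[
\varphi=\tau r\,\zeta(x_1/r)+\tfrac\Lambda2(t-T)^2.
\]
This weight is bounded above and invariant under $t\mapsto2T-t$. It satisfies $\varphi_{tt}=\Lambda$, $\varphi_1^2+|\varphi_t|\le2\tau^2$, and $\varphi_{11},\varphi_{1111}=O(\tau/r)$. For $w=e^\varphi\phi$ we thus have
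\[
N(\phi):=\sum_{j\le2}\tau^{-j}\|e^\varphi\nabla^j\phi\|\le C_n\big(\|w\|+\tau^{-2}\|Sw\|\big).
\]
If $\phi$ vanishes at $t=0$ and $t=2T$, and $r$ is large depending on $\tau$, then \eqref{comm} gives
\[
\sqrt\Lambda\,N(\phi)\le C_n\|e^\varphi P_+\phi\|.
\]

Take $\phi=\chi Z$, where $\chi(x)=0$ for $|x|\le\sqrt\tau$ and $\chi(x)=1$ for $|x|\ge\sqrt\tau+1$. On the support of $\chi$ we have $|x|^{-4}\le\tau^{-2}$. By \eqref{fold} and the symmetry of $\varphi$,
\[
\|e^\varphi P_+\phi\|\le2C_1N(\phi)+C_\Lambda e^{2\tau^{3/2}},
\]
where the last term accounts for derivatives of $\chi$. Fix $\Lambda$ so large that the first term is absorbed, and let $r\to\infty$. We find that $e^{\tau x_1}(|Z|+|\nabla Z|)$ has norm at most $C\tau e^{2\tau^{3/2}}$ on $\{|x|>\sqrt\tau+1\}$. The choice $\tau=s^2/9$ yields
\[
\big\||Z|+|\nabla Z|\big\|_{L^2(\{x_1>s\})}\le Cs^2e^{-s^3/27}\qquad\text{for large }s.
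\]
The same holds with $x_1$ replaced by any $\pm x_i$, and \eqref{cubic} follows.
\end{proof}

\subsection{Runge approximation}
Fix a stable equilibrium of an admissible game. For $\mu\in\mathcal T$, let $z_\mu=(v_\mu,\rho_\mu)$ solve \eqref{linprob} with $h=0$, $\rho_0=\mu$ and $v_T=0$. Along a branch, $z_\mu$ is the derivative of $(u,m)$ in the direction $\mu$. We follow the classical duality argument of Lax and Malgrange.

\begin{prop}\label{runge}
\begin{enumerate}
\item[(a)] Let $\Omega\Subset Q$ be the product of a ball and an interval. Every real solution of $\cL z=0$ near $\overline\Omega$ is a limit in $L^2(\Omega)$ of solutions $z_\mu$, $\mu\in\mathcal T$.
\item[(b)] There is no ball on which all the functions $\rho_\mu(\cdot,T)$ vanish.
\item[(c)] At each point of $Q$, the vectors $(\nabla v_\mu,\rho_\mu)$ span $\R^{n+1}$.
\end{enumerate}
\end{prop}

\begin{proof}
For $z,z'\in X_0$, integration by parts gives
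\begin{equation}\label{green}
\begin{split}
&\langle\cL z,z'\rangle+\int\rho(0)v'(0)+\int(v-g\rho)(T)\rho'(T)\\
&\qquad=\langle z,\cL'z'\rangle+\int v(0)\rho'(0)+\int\rho(T)(v'-g\rho')(T).
\end{split}
\end{equation}

We first check that \eqref{linprob} is well posed for $\cL'$. Given data $(h,\rho_0',v_T')$, stability lets us represent the bounded functional $z\mapsto\langle z,h\rangle+\int v(0)\rho_0'+\int\rho(T)v_T'$ as
\[
\langle\cL z,z'\rangle+\int\rho(0)y_0+\int(v-g\rho)(T)y_T,\qquad z'\in L^2(0,T;H^1),\quad y_0,y_T\in\Sigma_0.
\]
Test functions show that $\cL'z'=h$, so $z'\in X_0$. Comparison with \eqref{green} gives $\rho'(0)=\rho_0'$ and $(v'-g\rho')(T)=v_T'$. Uniqueness follows from \eqref{green} and solvability for $\cL$. If $h\in L^2$ and $\rho_0',v_T'\in H^1$, difference quotients in $x$ give $z'\in W^{2,1}(Q)$.

(a) Let $h\in L^2(\Omega)$, extended by zero, satisfy $\langle z_\mu,h\rangle=0$ for all $\mu$. Solve the problem for $\cL'$ with data $(h,0,0)$. By \eqref{green}, $\int\mu\,v'(0)=0$ for all $\mu\in\mathcal T$. Hence $v'(0)$ is constant on $\{|x|>R\}$, and the constant is zero because $v'(0)\in L^2$.

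Proposition~\ref{exterior} shows that $z'=0$ for large $|x|$. Now apply Lemma~\ref{half} to the half-spaces disjoint from the ball, and to all half-spaces at times outside the interval. It follows that $z'$ is supported in $\overline\Omega$. So $\langle z,h\rangle=\langle z,\cL'z'\rangle=0$ for every solution $z$ near $\overline\Omega$, and the Hahn--Banach theorem gives (a).

(b) Otherwise, take $0\ne\phi\in C_c^\infty$ supported in such a ball, and solve the problem for $\cL'$ with data $(0,0,\phi)$. The preceding argument gives $z'=0$ in $Q$, so $\phi=0$, a contradiction.

(c) Dilate parabolically by a factor $\epsilon$ about the point $(x_0,t_0)$. The rescaled operators $\epsilon^2\cL$ have coefficients within $O(\epsilon)$, in $C^\infty_{\rm loc}$, of those of
\[
z\mapsto\big(P_-v,\ P_+\rho-A(x_0,t_0):\nabla^2v\big).
\]
This operator annihilates every pair in which $v$ is linear in $x$ and $\rho$ is constant. By Lemma~\ref{local}(b) with fixed $\tau$ and interior estimates, such a pair can be corrected by $O(\epsilon)$ in $C^1$ to an exact local solution. Thus the vectors $(\nabla v,\rho)(x_0,t_0)$ of local solutions span $\R^{n+1}$. Part (a) and interior estimates give the same for the $z_\mu$.
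\end{proof}

\subsection{Unique determination of the linearized system}
Let $\cL_1,\cL_2\in\mathfrak L$ agree for $|x|\ge R_1$. Consider the following property.
\begin{enumerate}
\item[(P)] For all intervals $I\Subset I'\Subset(0,T)$ and every solution of $\cL_1z=0$ in $B_{R_1+2}\times I'$, there is $w\in W^{2,1}(\R^n\times I)$, vanishing for $|x|\ge R_1$, such that $\cL_2(z+w)=0$ in $B_{R_1+2}\times I$.
\end{enumerate}

\begin{prop}\label{linear}
If $\cL_1$ and $\cL_2$ have the form \eqref{lin} and satisfy {\rm(P)}, then $\cL_1=\cL_2$ in $Q$.
\end{prop}

We first prove three lemmas for an arbitrary pair in $\mathfrak L$ satisfying (P). Let $J=\diag(-1,1)$. A direct computation gives
\begin{equation}\label{expand}
\cL^\tau=\tau^{-1}\lambda J-\tau\,\eta\cdot\eta-2\eta\cdot\nabla+M(\eta)+\tau^{-1}\mathcal R_1+\tau^{-2}\mathcal R_2,
\end{equation}
where $\mathcal R_1,\mathcal R_2$ are differential operators independent of $\tau$ and $\lambda$, and
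\[
M(\eta)=\begin{pmatrix}b\cdot\eta&f\\-A\eta\cdot\eta&c\cdot\eta\end{pmatrix}.
\]
Write $\delta$ for the difference between a coefficient of $\cL_1$ and the same coefficient of $\cL_2$, and set
\[
E_0=M_1-M_2,\qquad E_1=\begin{pmatrix}\delta q_1&0\\\delta d\cdot\eta&\delta q_2\end{pmatrix},\qquad E_2=\begin{pmatrix}0&0\\\delta q_3&0\end{pmatrix}.
\]
Every pair is said to \emph{agree to order $0$}. It \emph{agrees to order $1$} if $\delta b,\delta c,\delta f,\delta A$ vanish, and \emph{to order $2$} if in addition $\delta q_1,\delta q_2,\delta d$ vanish. If the pair agrees to order $l$, then $\tau^l(\cL_1^\tau-\cL_2^\tau)$ is uniformly bounded from $\|\cdot\|_{\tau,\Omega}$ to $L^2(\Omega)$ for $\Omega\Subset Q$. On smooth functions it converges to multiplication by $E_l$.

\begin{lem}\label{limit}
Suppose that the pair agrees to order $l$. Fix $\eta$ and $I\Subset I'\Subset(0,T)$, and let $\lambda=\lambda(\tau)$. Let $a,a'$ be smooth on the closure of $B_{R_1+3}\times I'$ and satisfy $\cL_1^\tau(a+\tau^{-1}a')=O(\tau^{-1})$ there. Then there are functions $W_\tau$, bounded in $L^2(\R^n\times I)$ and vanishing for $|x|\ge R_1$, such that
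\[
\cL_2^\tau W_\tau\to E_la\quad\text{in }L^2(\R^n\times I)\quad\text{as }\tau\to\infty.
\]
\end{lem}

\begin{proof}
Choose $I\Subset I_1\Subset I_2\Subset I'$. Lemma~\ref{local}(b) gives a solution $Z=a+\tau^{-1}a'+U$ of $\cL_1^\tau Z=0$ with $\|U\|_{\tau,B_{R_1+2}\times I_2}=O(\tau^{-1})$. Apply (P) to $e^\Phi DZ$ to obtain $w$ on $I_1$, and put $W_\tau=\tau^lD^{-1}e^{-\Phi}w$. Then
\[
\cL_2^\tau W_\tau=\tau^l(\cL_1^\tau-\cL_2^\tau)Z\to E_la\quad\text{in }L^2(\R^n\times I_1).
\]
Lemma~\ref{local}(a) bounds $W_\tau$ on $I$.
\end{proof}

Real vectors $\eta$ detect the diagonal entries of $E_l$.

\begin{lem}\label{rays}
Suppose that the pair agrees to order $l\in\{0,1\}$, and let $\theta\in\R^n$ be a unit vector. At each time, the diagonal entries of $E_l(\theta)$ have integral zero over every line with direction $\theta$.
\end{lem}

\begin{proof}
Fix $i\in\{1,2\}$, and take $\eta=\theta$ and $\lambda=J_{ii}\tau^2$. The first two terms of \eqref{expand} add up to $-2\tau\Pi$, where $\Pi$ projects onto the component other than the $i$th. Choose a smooth $\alpha>0$ with $2\theta\cdot\nabla\alpha=(M_1)_{ii}\alpha$. Then $a=\alpha e_i$ and $a'=\frac12\Pi M_1a$ satisfy the hypothesis of Lemma~\ref{limit}.

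Let $W$ be a weak limit point of $W_\tau$. Dividing the equation by $\tau$ shows that $\Pi W=0$. Its $i$th row has no large term, and in the limit $h=W_i/\alpha$ satisfies
\[
-2\theta\cdot\nabla h-(E_0)_{ii}h=(E_l)_{ii},\qquad h=0\ \text{ for }|x|\ge R_1.
\]
If $l=1$, then $E_0=0$, and we integrate along a line. If $l=0$, then $1+h$ solves a homogeneous equation and equals $1$ at both ends of the line. Hence $\exp(-\frac12\int(E_0)_{ii})=1$, and the integral vanishes because it is real. This proves the claim for almost every line and time, and continuity gives the rest.
\end{proof}

Complex null vectors detect the coupling terms.

\begin{lem}\label{planes}
Suppose that the pair agrees to order $l\in\{0,1,2\}$. Let $\eta=\theta_1+\mathrm i\theta_2$, with $\theta_1,\theta_2$ orthonormal. If $E_0(\eta)$ and $E_l(\eta)$ have zero diagonal in $Q$, then $E_l(\eta)=0$.
\end{lem}

\begin{proof}
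Write $(x,t)=(y,s)$, where $y\in\R^2$ gives the coordinates along $\theta_1,\theta_2$, and $s$ collects the other variables, including $t$. Then $\eta\cdot\nabla=\p_{y_1}+\mathrm i\p_{y_2}$. Fix $s_0$ and $\omega\in\mathbb C$, and take $\lambda=\tau\omega$. The leading part of \eqref{expand} is $\omega J-2\eta\cdot\nabla+M$.

There is a smooth invertible matrix $\Xi(y,s)$, defined for $|y|\le R_1+3$ and $s$ near $s_0$, with
\[
(\omega J-2\eta\cdot\nabla+M_1)\Xi=0.
\]
Indeed, for $s=s_0$ this operator defines a holomorphic vector bundle over $\mathbb C$ \cite{KM}. Every such bundle is trivial \cite[\S30]{Fo}, which gives an invertible solution $\Xi_0$. For nearby $s$, the substitution $\Xi=\Xi_0(\mathrm{Id}+U)$ leads to a $\bar\p$-equation with a small coefficient. After a cutoff in $y$, it is solved by the Cauchy transform and a Neumann series, smoothly in $s$.

Apply Lemma~\ref{limit} to the columns of $\vartheta(s)\Xi$, where $\vartheta$ is a cutoff equal to $1$ near $s_0$. Let $W$ be the matrix formed by weak limit points. For almost every $s$ near $s_0$, the matrix $h=W\Xi^{-1}$ lies in $L^2(\R^2)$, is supported in $|y|\le R_1$, and solves
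\begin{equation}\label{dbar}
\mathcal D_\omega h:=-2\eta\cdot\nabla h+\omega(Jh-hJ)+M_2h-hM_1=E_l.
\end{equation}

For matrices with this support we claim that
\begin{equation}\label{uniform}
\|h\|_{L^2(\R^2)}\le C\|\mathcal D_\omega h\|_{L^2(\R^2)},
\end{equation}
with $C$ independent of $\omega\in\mathbb C$ and of $s$ near $s_0$. For compactly supported scalar $\phi$, integration by parts gives
\[
\sqrt K\,\|e^{K|y|^2}\phi\|\le\|e^{K|y|^2}(\eta\cdot\nabla+\kappa)\phi\|
\]
when $\kappa=0$. The same holds for every $\kappa\in\mathbb C$, because $\kappa$ is removed by conjugation with a unimodular function $e^{\mathrm i\xi\cdot y}$, $\xi\in\R^2$. The term $\omega(Jh-hJ)$ multiplies each entry of $h$ by a constant. We may therefore apply this inequality entrywise and absorb $M_2h-hM_1$ by taking $K$ large. This proves \eqref{uniform}.

By \eqref{uniform}, we can pass to a weak limit as $s\to s_0$. Thus on the fixed plane $s=s_0$, equation \eqref{dbar} has a unique solution $h_\omega$ supported in $|y|\le R_1$ for every $\omega\in\mathbb C$, and $\sup_\omega\|h_\omega\|<\infty$. Moreover,
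\[
\mathcal D_\omega(h_{\omega'}-h_\omega)=(\omega-\omega')(Jh_{\omega'}-h_{\omega'}J).
\]
By \eqref{uniform}, the map $\omega\mapsto h_\omega$ is Lipschitz. A second application shows that its complex difference quotients are Cauchy as $\omega'\to\omega$. The map is therefore entire and bounded, so it is a constant $h$.

Now \eqref{dbar} forces $Jh=hJ$, that is, $h$ is diagonal. By hypothesis, the diagonal of \eqref{dbar} reads $\eta\cdot\nabla h_{ii}=0$. A holomorphic function with compact support vanishes, so $h=0$ and $E_l=0$ on the plane. Finally, $s_0$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{linear}]
Let $\Gamma(x,t)$ be a smooth, real, invertible lower triangular matrix that equals the identity for $|x|\ge R_1$. The substitution
\begin{equation}\label{conj}
\cL_2\longmapsto J\Gamma^{-1}J\,\cL_2\,\Gamma
\end{equation}
preserves the term $J\p_t$ and the class $\mathfrak L$. It also preserves (P), with $w$ replaced by $\Gamma^{-1}(z+w)-z$.

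By Lemma~\ref{rays} with $l=0$, the vector fields $\delta b$ and $\delta c$ have zero integral along every line. By the Fourier slice theorem they are curl-free. Since $n\ge2$, they are gradients of smooth functions that vanish for $|x|\ge R_1$. The choice $\Gamma=\diag(e^{\chi_1},e^{\chi_2})$ subtracts $2\nabla\chi_1$ and $2\nabla\chi_2$ from the coefficients $b$ and $c$. So we may arrange that $\delta b=\delta c=0$.

Lemma~\ref{planes} with $l=0$ now gives $\delta f=0$ and $\delta A\,\eta\cdot\eta=0$ for all $\eta=\theta_1+\mathrm i\theta_2$. Hence $\delta A$ is a scalar function times the identity. The choice $\Gamma=\left(\begin{smallmatrix}1&0\\\gamma&1\end{smallmatrix}\right)$ adds $2\gamma\,\mathrm{Id}$ to $A$ and leaves $b,c,f$ unchanged. So we may arrange agreement to order $1$.

Next, Lemma~\ref{rays} with $l=1$ gives $\delta q_1=\delta q_2=0$. Lemma~\ref{planes} with $l=1$ gives $\delta d=0$, and with $l=2$ it gives $\delta q_3=0$. For the original operators we have thus proved that $\cL_1=J\Gamma^{-1}J\cL_2\Gamma$, for some $\Gamma$ as in \eqref{conj}.

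It remains to use the form \eqref{lin}, which gives $\cL_je_1=\cL_j'e_1=0$ for the constant vector $e_1=(1,0)$. It follows that $\cL_2(\Gamma e_1-e_1)=0$. This solution vanishes for $|x|\ge R_1$, so it is zero by Lemma~\ref{local}(a). Hence $\Gamma=\diag(1,\beta)$ and $\Gamma\cL_1=\cL_2\Gamma$. Transposing gives $\cL_1'\diag(\beta,1)=\diag(\beta,1)\cL_2'$, so $\cL_1'((\beta-1)e_1)=0$. The same lemma yields $\beta=1$.
\end{proof}

\subsection{Simultaneous recovery of the Hamiltonian and the terminal cost}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $m_0\in\cO$, and let $\cL_j$ and $g_j$ be the linearized data of the two games. Choose $R_1\ge R$ such that $|\nabla u_j|+|m_j|<\varepsilon$ for $|x|\ge R_1$.

\emph{Step 1. Agreement outside a ball.} For $|x|>R_1$, both equilibria solve the same nonlinear system. Their difference therefore solves a system of the form \eqref{lin}, with terminal condition $v(T)=g\rho(T)$. Its coefficients are the averages of the linearized coefficients over the segment joining the two equilibria, and they satisfy (D1) and (D2). By \eqref{data}, both components of the difference vanish at $t=0$. Proposition~\ref{exterior} gives $(u_1,m_1)=(u_2,m_2)$ for $|x|\ge R_1$. In particular, $\cL_1=\cL_2$ and $g_1=g_2$ there.

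For $\mu\in\mathcal T$, put $w_\mu=z_{2,\mu}-z_{1,\mu}$. Differentiating \eqref{data} shows that $w_\mu(0)=0$ for $|x|>R$. By Proposition~\ref{exterior} again, $w_\mu=0$ for $|x|\ge R_1$.

\emph{Step 2. Agreement of the linearizations.} We verify (P). Let $\cL_1z=0$ in $B_{R_1+2}\times I'$. We may assume that $z$ is real. Choose $I\Subset I_1\Subset I_2\Subset I'$. By Proposition~\ref{runge}(a), some sequence $z_{1,\mu}$ converges to $z$ in $L^2(B_{R_1+1}\times I_2)$. By \eqref{interior}, it converges in $W^{2,1}(B_{R_1}\times I_1)$. We have
\[
\cL_2w_\mu=(\cL_1-\cL_2)z_{1,\mu}.
\]
So Lemma~\ref{local}(a), with $\tau$ fixed, shows that $w_\mu$ converges in $L^2(I;H^2)$. By the equation it converges in $W^{2,1}(\R^n\times I)$, and its limit is the function required in (P).

Proposition~\ref{linear} now gives $\cL_1=\cL_2$ in $Q$. In particular,
\begin{equation}\label{drift}
\p_pH_1(x,t,\nabla u_1,m_1)=\p_pH_2(x,t,\nabla u_2,m_2).
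\end{equation}
Thus $m_1$ and $m_2$ solve the same linear Fokker--Planck equation with the same initial value, and $m_1=m_2$.

\emph{Step 3. Independence of the input.} Steps 1 and 2 apply at every point of $\cO$. Consider a segment in $\cO$, and let $z$ be the derivative of $(u_2-u_1,m_2-m_1)$ along it at some point. Then $z$ solves the common linearized system in $Q$. For large $|x|$ it vanishes at $t=0$ and satisfies the terminal condition. So $z=0$ for large $|x|$ by Proposition~\ref{exterior}, and then in all of $Q$ by Lemma~\ref{local}(a).

Since $\cO$ is convex, $\psi=u_2-u_1$ does not depend on $m_0$. It vanishes for large $|x|$ by Step 1. Subtracting the two Hamilton--Jacobi equations, and the two terminal conditions, gives \eqref{gauge}.

\emph{Step 4. The visited states.} Fix $m_0\in\cO$ and $(x_0,t_0)\in Q$. By Proposition~\ref{runge}(c), there are $\mu_0,\dots,\mu_n\in\mathcal T$ for which the vectors $(\nabla v_{\mu_i},\rho_{\mu_i})(x_0,t_0)$ form a basis. The densities $m_0+\sum s_i\mu_i$ lie in $\cO$ for small $s$. The corresponding map
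\[
(x,t,s)\mapsto\big(x,t,\nabla u_1(x,t),m_1(x,t)\big)
\]
is $C^1$, and its derivative at $(x_0,t_0,0)$ is invertible. Hence $\cV_1$ is open. The fibres of $\cV_1^T$ are intervals because $\cO$ is convex. They are nondegenerate wherever some $\rho_\mu(x,T)\ne0$, and such points are dense by Proposition~\ref{runge}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In case (a), $\p_pH_0$ is injective, so \eqref{drift} gives $\nabla\psi=0$. Since $\psi$ vanishes for large $|x|$, it is zero.

In case (b), the first identity in \eqref{gauge} holds on a nonempty open set of $(p,m)$ for each $(x,t)\in Q$. The second holds on a nondegenerate interval of $m$ for a dense set of $x$. Both extend by analyticity and continuity.
\end{proof}

\section{Inverse Problems for MFGs on the Torus}

We now consider \eqref{mfg} on $\mathbb T^n=\R^n/\mathbb Z^n$, with $H=\frac12|p|^2-F(x,t,m)$. As in \cite{LMZ}, we write $F\in\mathcal A$ if $m\mapsto F(\cdot,\cdot,m)$ is entire with values in $C^{2+\alpha,1+\alpha/2}$ and vanishes at $m=0$. We write $G\in\mathcal B$ if the same holds with values in $C^{2+\alpha}(\mathbb T^n)$. By \cite[Theorem 3.1]{LMZ}, every small $m_0\in C^{2+\alpha}$ then has a unique small solution, which depends holomorphically on $m_0$. For $n\ge2$, the next theorem contains both Theorem 2.1 and Theorem 2.2 of \cite{LMZ}.

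\begin{thm}
Let $n\ge2$, $F_j\in\mathcal A$ and $G_j\in\mathcal B$. If $\cM_1(m_0)=\cM_2(m_0)$ for all small nonnegative $m_0\in C^{2+\alpha}(\mathbb T^n)$, then $F_1=F_2$ on $\mathbb T^n\times[0,T]\times\R$ and $G_1=G_2$ on $\mathbb T^n\times\R$.
\end{thm}

\begin{proof}
We use the higher-order linearization of \cite{LMZ}. The nonnegative functions span $C^{2+\alpha}$, so all derivatives of $\cM_1$ and $\cM_2$ at $0$ agree as complex multilinear maps.

Let $N\ge1$, and suppose that the Taylor coefficients of the costs at $m=0$ agree below order $N$. The two solution maps then have the same derivatives below order $N$. The $N$th derivatives of $m$ agree as well, because $\dv(m\nabla u)$ is quadratic. Put
\[
f=\p_m^N(F_1-F_2)|_{m=0},\qquad g=\p_m^N(G_1-G_2)|_{m=0},\qquad\rho_\nu=e^{-2\pi\mathrm i\nu\cdot x-4\pi^2|\nu|^2t},
\]
where $\nu\in\mathbb Z^n$. Let $w$ be the $N$th derivative of $u_1-u_2$ in the directions $(\rho_\nu(0),1,\dots,1)$. Then
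\[
P_-w=f\rho_\nu,\qquad w(T)=g\rho_\nu(T),\qquad w(0)=0.
\]
Fix $\xi\in\mathbb Z^n$ and integrate against $\rho_{\xi-\nu}$. We find that
\[
\Psi(s)=\int_0^T\hat f(\xi,t)e^{-st}\,dt+\hat g(\xi)e^{-sT}
\]
vanishes at $s=2\pi^2(|\xi|^2+|2\nu-\xi|^2)$ for every $\nu\in\mathbb Z^n$.

Every prime $p\equiv1\pmod4$ equals $a^2+b^2$ with $a,b$ of opposite parity. The four pairs $(a,b)$, $(b,a)$, $(a+b,a-b)$ and $(2a,2b)$ represent all classes modulo $2$. One of them therefore occurs as the first two coordinates of $2\nu-\xi$. Keeping the other coordinates fixed, we obtain zeros $s=c_0+c_1p$ of $\Psi$ for all such primes, where $c_0\ge0$ and $c_1>0$ depend only on $\xi$.

The sum of $1/p$ over these primes diverges, so the zeros violate the Blaschke condition. Since $\Psi$ is bounded and holomorphic for $\operatorname{Re}s>0$, it vanishes identically. Hence the measure $\hat f(\xi,t)\,dt+\hat g(\xi)\delta_T$ is zero, and so are its absolutely continuous and atomic parts. Thus $f=0$ and $g=0$. Induction on $N$ completes the proof.
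\end{proof}

\begin{rmk}
This argument fails for $n=1$. By the M\"untz theorem and mollification, there is a nonzero $f\in C_c^\infty(0,T)$ orthogonal to all $e^{-8\pi^2\nu^2t}$, $\nu\in\mathbb Z$. With $G=0$, the running costs $0$ and $f(t)m$ then give the same first derivative of $\cM$ at $0$. We do not know whether the full nonlinear map determines a time-dependent running cost on the circle.
\end{rmk}

\end{document}
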